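\documentclass[10pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[square,numbers,sort]{natbib}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newenvironment{proof}[1][Proof]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}
\newenvironment{remark}[1][Remark]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}

\newcommand{\qed}{$\square$}
\newcommand{\lmax}{l_{\max}}
\newcommand{\nleaf}{N_{\mathrm{leaf}}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\title{A SHORT PROOF OF LINEAR COMPLEXITY FOR\\ THE ADAPTIVE FAST MULTIPOLE METHOD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
We give a short proof that the modified adaptive fast multipole method (FMM), which skips chains of single-child nodes, performs $\cO(N)$ operations for every distribution of $N$ particles. As in the proof of Pouransari and Darve, the subdividing threshold and the rank of the approximations are fixed, and the cost of building the tree and its lists is not counted.

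The four interaction lists U, V, W, and X are counted together, by applying the inequality $2xy\le x^2+y^2$ at each level of the tree and adding up a telescoping sum. This shows that the lists of any finite octree with $n$ leaves have at most $243n-242$ entries in total, whatever its depth. Full octrees show that the constant $243$ cannot be lowered.

\section*{Key words}
Adaptive fast multipole method, octree, interaction list, linear complexity

\section{Introduction}

Many computations in gravitation, electrostatics, and integral equations reduce to evaluating the sums
\begin{equation}
\label{sum}
f(x_j)=\sum_{i=1}^{N}K(x_i,x_j)\,\sigma_i,\qquad j=1,\dots,N,
\end{equation}
for a kernel $K$, particle positions $x_i\in\mathbb{R}^3$, and intensities $\sigma_i$. Direct summation takes $N^2$ kernel evaluations. The fast multipole method of Greengard and Rokhlin \cite{GR87} groups the particles in an octree and treats distant groups through low-rank approximations. Its adaptive version \cite{CGR88,YBZ04} refines the tree only where there are many particles, and records the interactions in four lists called U, V, W, and X.

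In an adaptive tree, neither the depth nor the number of nodes is bounded in terms of $N$. Linear complexity therefore requires skipping the nodes that have a single child \cite{Aluru96}. It also requires a bound on the lists, and this is the difficult part, since a single leaf can have very long lists. The earlier arguments closest to ours fall into three groups.
\begin{enumerate}
\item Nabors et al.\ \cite{NKLW94} and Aluru \cite{Aluru96} obtained distribution-independent bounds for variants of the FMM; see also \cite{SAF00}. As noted in \cite[\S3]{PD15}, the analyses in \cite{NKLW94,Aluru96} do not treat the W and X lists.
\item Pouransari and Darve \cite{PD15} proved the $\cO(N)$ bound with all four lists and any fixed threshold. This is the theorem that we reprove.
\item Callahan and Kosaraju \cite{CK95} proved a linear bound for the closely related well-separated pair decomposition. The shortest proof of that bound known to us is the one with compressed quadtrees in Har-Peled's book \cite{HP11}.
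\end{enumerate}

The proofs in \cite{PD15,HP11} assign each interacting pair to a branching node, which may lie many levels above the pair, and then bound the number of pairs that one node receives. We avoid this step. We compare each level of the tree only with the next one, and show that the number of list entries grows by at most $243$ times the growth in the number of leaves. One computation covers all four lists, and it gives the best possible constant.

In \S\ref{AFMM} we recall the algorithm. In \S\ref{proof} we prove that, for fixed threshold and rank, the modified algorithm has linear cost once the tree and lists are given. In \S\ref{sharp} we show that the bound on the lists is asymptotically attained by uniform distributions.

\section{Adaptive Fast Multipole Method}\label{AFMM}

We follow the setting of \cite{PD15}. The $N$ particles lie in $[0,1]^3$ and serve as both sources and observation points.

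\begin{definition} (octree and node relations)
An \emph{octree} is a finite rooted tree whose nodes are closed cubes. The root is $[0,1]^3$, and the children of a non-leaf node are between one and eight of its octants.
\begin{itemize}
\item We write $\cP(A)$ for the parent of $A$ and $\delta(A)$ for its depth, the root having depth $0$. The largest depth is $\lmax$, and the number of leaves is $\nleaf$.
\item Two nodes are \emph{adjacent} if their cubes intersect. In particular, every node is adjacent to itself.
\item A node is a \emph{singleton} if it has exactly one child, and \emph{divided} if it has at least two.
\end{itemize}
\end{definition}

The \emph{adaptive FMM tree} with threshold $t\ge1$ is obtained by repeatedly splitting each cube that holds more than $t$ particles and discarding the empty octants. A particle on a common boundary is given to one octant only. We assume that no more than $t$ particles coincide, which is exactly the condition for the process to stop. Each leaf then holds between $1$ and $t$ particles, so $\nleaf\le N$.

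\begin{definition} (interaction lists)
\label{lists}
We regard each list as a set of ordered pairs of nodes. For example, $(A,B)\in V$ means that $B$ is in the V-List of $A$.
\begin{itemize}
\item $(A,B)\in U$ if $A$ and $B$ are adjacent leaves.
\item $(A,B)\in V$ if $\delta(A)=\delta(B)$, the nodes $A$ and $B$ are not adjacent, and $\cP(A)$ is adjacent to $\cP(B)$.
\item $(A,B)\in W$ if $A$ is a leaf, $\delta(A)<\delta(B)$, the nodes $A$ and $B$ are not adjacent, and $A$ is adjacent to $\cP(B)$.
\item $(A,B)\in X$ if $(B,A)\in W$.
\end{itemize}
\end{definition}

These are the usual lists of \cite{CGR88,YBZ04}, which \cite{PD15} describes in terms of the regions around a node. The four sets are pairwise disjoint.

Each node carries multipole and local coefficients. Their number, the \emph{rank}, is the same for all nodes. The algorithm uses eight kinds of operations.
\begin{enumerate}
\item P2M and L2P connect a particle to the coefficients of its leaf.
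\item M2M passes multipole coefficients up the tree, and L2L passes local coefficients down.
\item P2P sums directly over the particles of two leaves, once for each pair in $U$.
\item M2L converts multipole coefficients to local coefficients, once for each pair in $V$.
\item M2P evaluates multipole coefficients at the particles of a leaf, once for each pair in $W$.
\item P2L adds the particles of a leaf to local coefficients, once for each pair in $X$.
\end{enumerate}
As in \cite{PD15}, the cost of one operation is bounded in terms of the rank and the number of particles that it handles individually, regardless of the depths of the nodes involved.

\section{Proof of linear complexity}\label{proof}

The proof in \cite{PD15} bounds $U$ with a directed graph on the leaves, and reduces $W$ and $X$ to $V$ by extending the tree to uniform depth. It then charges each pair in $V$ to the deepest divided node on the path between its two nodes. A case analysis along singleton branches shows that no node is charged more than $1909$ times. Lemma~\ref{main} below replaces all of these steps.

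Two of its ingredients are standard. One is the refinement of nearby pairs of cubes into pairs of children, as in the dual tree traversal \cite{Dehnen02} and in block cluster trees \cite{GH03}. The other is that a grid cube touches at most $27$ cubes of its grid. Telescoping over scales has also been used by Gao \cite{Gao26}, with a different potential and random partitions, to count well-separated pairs in unit disk graphs. We have not found the estimate \eqref{step} below, or the resulting constant, in the literature.

\begin{lemma}
\emph{(P2M \& L2P)}
\label{particles}
There are $N$ P2M operations and $N$ L2P operations.
\end{lemma}
\begin{proof}
Each particle belongs to one leaf and takes part in one operation of each kind. \qed
\end{proof}

For the other operations we go down the tree one level at a time.

\begin{definition} (layers)
The \emph{layer} $T_l$ consists of the nodes of depth $l$ and the leaves of depth less than $l$. The \emph{successors} of a non-leaf node are its children, and the only successor of a leaf is the leaf itself. We write $c(A)\in\{1,\dots,8\}$ for the number of successors of $A$.
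\end{definition}

Thus $T_0$ contains only the root, $T_{\lmax}$ is the set of all leaves, and the cubes in a layer have disjoint interiors. Every member of $T_{l+1}$ is a successor of exactly one member of $T_l$, its \emph{predecessor}. Hence
\begin{equation}
\label{growth}
|T_{l+1}|-|T_l|=\sum_{A\in T_l}\bigl(c(A)-1\bigr).
\end{equation}

\begin{lemma}
\emph{(P2P, M2L, M2P \& P2L)}
\label{main}
In every octree,
\[
|U|+|V|+|W|+|X|\le 1+243\,(\nleaf-1).
\]
\end{lemma}
\begin{proof}
Let $E_l$ be the set of ordered pairs of adjacent members of $T_l$, so that $|E_0|=1$ and $E_{\lmax}=U$. Let $F_l$ be the set of pairs in $V\cup W\cup X$ in which the larger of the two depths is $l$. Note that $F_0$ is empty.

Consider the ordered pairs of members of $T_{l+1}$ whose predecessors are adjacent. They include all of $E_{l+1}$, because each cube is contained in its predecessor. By Definition~\ref{lists}, the remaining ones are exactly the pairs in $F_{l+1}$: such a pair is in $V$, $W$, or $X$ according as both nodes, only the second, or only the first has depth $l+1$. (If neither had depth $l+1$, both would be their own predecessors, hence adjacent.) Therefore
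\begin{equation}
\label{identity}
|F_{l+1}|+|E_{l+1}|=\sum_{(A,B)\in E_l}c(A)\,c(B).
\end{equation}

If $A\in T_l$ and $c(A)>1$, then $A$ is adjacent to at most $27$ members of $T_l$. Indeed, $A$ has depth $l$, and each of these members contains a different one of the at most $27$ grid cubes of side $2^{-l}$ that touch $A$. Subtracting $|E_l|$ from \eqref{identity}, we get
\begin{equation}
\label{step}
\begin{aligned}
|F_{l+1}|+|E_{l+1}|-|E_l|
&=\sum_{(A,B)\in E_l}\bigl(c(A)\,c(B)-1\bigr)
\;\le\sum_{(A,B)\in E_l}\bigl(c(A)^2-1\bigr)\\
&\le 27\sum_{A\in T_l}\bigl(c(A)^2-1\bigr)
\;\le\;243\,\bigl(|T_{l+1}|-|T_l|\bigr).
\end{aligned}
\end{equation}
The first inequality uses $2c(A)c(B)\le c(A)^2+c(B)^2$ and the symmetry of $E_l$. The second uses the bound $27$, since the terms with $c(A)=1$ vanish. The third uses $c(A)^2-1\le 9\,(c(A)-1)$ and \eqref{growth}.

Summing \eqref{step} over $0\le l<\lmax$ gives $|V|+|W|+|X|+|U|-1\le243\,(\nleaf-1)$. \qed
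\end{proof}

\begin{remark}
Two configurations make a direct count difficult: a large leaf can have arbitrarily many small neighbors, and two singleton branches can stay adjacent for arbitrarily many levels. Neither needs separate treatment here, because $c(A)^2-1=0$ for leaves and singletons.
\end{remark}

It remains to count M2M and L2L. The basic algorithm performs both along every edge of the tree, so a long singleton branch can make it arbitrarily expensive. We use the modification of \cite{Aluru96,PD15}.

\begin{definition} (modified adaptive FMM)
Coefficients are stored only at the root, the divided nodes, and the leaves. Each of these nodes, other than the root, exchanges one M2M and one L2L with its nearest proper ancestor that stores coefficients. When a list entry calls for the coefficients of a singleton node, we use those of its shallowest non-singleton descendant, which holds the same particles.
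\end{definition}

Each list entry still gives one operation, so Lemma~\ref{main} applies to the modified algorithm.

\begin{lemma}
\emph{(M2M \& L2L)}
\label{vertical}
The modified adaptive FMM performs at most $2\nleaf-1$ M2M operations, and equally many L2L operations.
\end{lemma}
\begin{proof}
The sum of \eqref{growth} over $0\le l<\lmax$ is $\nleaf-1$. All its terms are nonnegative, and each divided node contributes at least $1$. Hence at most $(\nleaf-1)+\nleaf$ nodes are divided or are leaves. \qed
\end{proof}

\begin{theorem}
\emph{(linear complexity)}
\label{linear}
On any adaptive FMM tree with $N$ particles, the modified adaptive FMM performs fewer than $249N$ operations of the eight kinds. For fixed threshold $t$ and fixed rank, their total cost is $\cO(N)$, with a constant independent of the particle positions and of the depth of the tree.
\end{theorem}
\begin{proof}
By Lemmas \ref{particles}, \ref{main}, and \ref{vertical}, the number of operations is less than $2N+243\nleaf+4\nleaf\le249N$. Each operation handles the particles of at most two leaves individually, so its cost is bounded in terms of $t$ and the rank. \qed
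\end{proof}

\section{Sharpness of the bound}\label{sharp}

Pouransari and Darve observed in their experiments that the full tree is the most expensive case \cite[\S6.2]{PD15}. For the number of list entries per leaf, Lemma~\ref{main} and the next example show that this holds asymptotically among all octrees.

\begin{example}
\label{full}
Place $t$ particles in the interior of each grid cube of side $2^{-L}$. The resulting tree is full, with $\nleaf=8^L$. A row of $m$ intervals has $3m-2$ ordered adjacent pairs, so $|E_l|=(3\cdot2^l-2)^3$. For $l<L$, every $A\in T_l$ has $c(A)=8$, and \eqref{identity} becomes $|F_{l+1}|+|E_{l+1}|-|E_l|=63\,|E_l|$. Summing over $l$,
\[
|U|+|V|+|W|+|X|=1+63\sum_{l=0}^{L-1}(3\cdot2^l-2)^3=243\cdot8^L-\cO(4^L).
\]
Hence $243$ cannot be replaced by a smaller constant in Lemma~\ref{main}.
\end{example}

\begin{remark}
In dimension $d$, the numbers $27$ and $9$ in \eqref{step} become $3^d$ and $2^d+1$. The same proof then bounds the total size of the lists by $1+(6^d+3^d)(\nleaf-1)$. The full tree of depth $L$ has $1+(4^d-1)\sum_{l<L}(3\cdot2^l-2)^d$ entries, so this constant is also the best possible.
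\end{remark}

\section{Conclusion}

For fixed threshold and rank, the linear complexity of the modified adaptive FMM follows from the counting identity \eqref{identity} and the estimate \eqref{step}. As in \cite{PD15}, the result concerns the eight FMM operators and not the construction of the tree or its lists.

The bound on the lists does not depend on the rule used to stop subdividing. It therefore also holds for the double-threshold trees of \cite{PD15}, although the cost of a P2P operation there depends on how many particles the deepest leaves hold.

\end{document}
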